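# A lower bound for deterministic fixed point methods that respect their cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and He showed that projecting a viscosity step onto the half-space, or *cut*, generated by the current iterate can only improve that step. They asked whether the resulting method is faster overall. We study this question for a constant contraction $u$ and for nonexpansive mappings that are constant on an initial piece of the segment from the nearest fixed point to $u$. On this class the viscosity method has error $O(1/N)$ after $N$ evaluations, and a variant with constant weight converges geometrically. If the space is infinite-dimensional and the piece is short enough, every deterministic method that evaluates the mapping only inside all its earlier cuts has worst-case error at least of order $N^{-1/2}$. This order is attained. For the method of Dong and He, which keeps only the newest cut, we give an explicit mapping of $\mathbb R^4$. With standard weights $\alpha_n$ and suitable starting points, its error has exact order $\sqrt{\alpha_n}$, against $O(\alpha_n)$ without the projection.

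*Key Words:* Class $\mathfrak T$ mappings, Nonexpansive mapping, Viscosity projection method, Shrinking projection method, Lower bound.

*Mathematics Subject Classification:* Primary 47H09, 47J26; Secondary 68Q17.

## 1 Introduction and preliminaries

Let $\mathcal H$ be a real Hilbert space, and fix $u\in\mathcal H$ and $\gamma\in(0,\frac12]$. For a nonexpansive mapping $U:\mathcal H\to\mathcal H$ put
$$V=(1-\gamma)I+\gamma U,\qquad H(x,Vx)=\{v:\langle v-Vx,\,x-Vx\rangle\le0\}.$$
We call $H(x,Vx)$ the *cut* at $x$. It contains $\operatorname{Fix}(U)$; that is, $V$ is in the class $\mathfrak T$ of Bauschke and Combettes [2].

With the constant contraction $f\equiv u$, the viscosity method [6, 9, 10] is
$$y_{n+1}=\alpha_nu+(1-\alpha_n)Vy_n. \tag{1}$$
Dong and He [3] proposed the viscosity projection method
$$x_{n+1}=\alpha_nP_{H(x_n,Vx_n)}u+(1-\alpha_n)Vx_n. \tag{2}$$
They proved that it is *locally faster*: if $x_n=y_n$, then $x_{n+1}$ is at least as close as $y_{n+1}$ to every fixed point. Whether it also converges faster is the open problem in [3, Remark 4.1].

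The same reasoning improves any step that leaves one of the earlier cuts. Pursued to the end, it gives methods whose iterates lie in
$$C_n=\bigcap_{k<n}H(x_k,Vx_k),\qquad C_0=\mathcal H.$$
The shrinking projection method $x_n=P_{C_n}u$ [4, 14] is one of these. We show that, in the worst case, none of them can keep up with (1).

Let $\mathcal H$ be infinite-dimensional, and consider the class $\mathcal S_\delta$ defined below, with $\delta\le\gamma^2/54$. Deterministic methods that stay in $C_n$ need $\Theta(\varepsilon^{-2})$ evaluations to come within $\varepsilon$ of the nearest fixed point. Without this restriction, $O(\log(1/\varepsilon))$ evaluations suffice. So a fast method must sometimes evaluate $U$ at a point that it has already cut off. Section 4 treats (2) itself and answers the question of [3] in the negative.

Optimal rates for the residual $\|x-Ux\|$ are known from Lieder [8] and Park and Ryu [13]. Our results concern the distance to the solution. For this distance, Barros et al. [1] obtained rates for Halpern iterations under error bounds, including $O(\sqrt{\alpha_n})$ under a linear one. Pang [12] proved an $O(n^{-1/2})$ rate for Haugazeau's algorithm under linear regularity, and gave lower bounds for a model of projection algorithms that generalizes it.

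Our proof uses the resisting oracle of Nemirovsky and Yudin [11], and a chain that discloses one coordinate per evaluation, as in [7, 13]. The lower bounds in [7, 13] hold for all deterministic methods, whereas our class is easy for unrestricted methods. The new ingredient is a cone that turns the method's own cuts into a trap.

**Definition 1.1.** For $0<\delta\le1$, the class $\mathcal S_\delta$ consists of the nonexpansive mappings $U$ for which there is a point $p$ with $\|u-p\|\le2$ and
$$Up_s=p\quad(0\le s\le\delta),\qquad\text{where } p_s=p+s(u-p).$$

If $v\in\operatorname{Fix}(U)$, then $\|v-p\|\le\|v-p_s\|$. Letting $s\downarrow0$ gives $\langle u-p,v-p\rangle\le0$, so $p=P_{\operatorname{Fix}(U)}u$. For the resolvent of a maximal monotone operator $A$, the displayed condition is the source condition $0,\ \delta(u-p)\in Ap$.

**Definition 1.2.** A *method* is a deterministic rule that, for each $n\ge0$, computes a query $x_n$ and an output $\hat x_n$ from $Ux_0,\dots,Ux_{n-1}$. It *respects its cuts* if $x_n\in C_n$ for all $n$ and all $U\in\mathcal S_\delta$. The first query, the outputs, the memory and the amount of computation are unrestricted.

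We use weights that satisfy
$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le1. \tag{W}$$
Examples are $\alpha_n=(n+2)^{-\kappa}$ with $0<\kappa\le1$. Condition (W) gives
$$(1-\alpha_n)\alpha_n\le(1-\alpha_{n+1})\alpha_n\le\alpha_{n+1}\le\alpha_n. \tag{3}$$

**Lemma 1.1.** *(i) Every cut contains the set $\{v:\|Ux-v\|\le\|x-v\|\}\supset\operatorname{Fix}(U)$, and equals that set if $\gamma=\frac12$.*

*(ii) The right side of (2) is the projection of $\alpha_nu+(1-\alpha_n)Vx_n$ onto $H(x_n,Vx_n)$.*

*Proof.* Put $G=x-Ux$. The cut is $\{v:\langle G,x-v\rangle\ge\gamma\|G\|^2\}$, and the set in (i) is $\{v:\langle G,x-v\rangle\ge\frac12\|G\|^2\}$. For (ii), $H(x,Vx)-Vx$ is a closed convex cone, so the projection onto it is positively homogeneous. ∎

**Lemma 1.2** (Kirszbraun; see [5]). *A nonexpansive mapping from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$.*

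## 2 Main results

We begin with the upper bounds.

**Theorem 2.1.** *Let $U\in\mathcal S_\delta$.*

*(i) Under (W), the iteration (1) satisfies $\|y_n-p\|\le C\alpha_n$.*

*(ii) With $\alpha_n\equiv\gamma\delta$ and $y_0=u$, it satisfies $\|Uy_n-p\|\le2(1-\gamma\delta)^n$.*

*(iii) Under (W), every sequence with $\|x_{n+1}-p\|\le\|\alpha_nu+(1-\alpha_n)Vx_n-p\|$ for all $n$ satisfies $\|x_n-p\|\le C\sqrt{\alpha_n}$. This includes (2).*

*Here $C$ depends only on $\gamma$, $\delta$, the weights and the distance from the starting point to $u$.*

*Proof.* Translate so that $p=0$. Then $V(su)=(1-\gamma)su$ for $0\le s\le\delta$. The iterates have norm at most $R$, the larger of $2$ and the norm of the starting point. In (i) and (iii), fix $n_0$ with $\alpha_{n_0}\le\gamma\delta/2$.

(i) Put $s_{n_0}=0$ and $s_{n+1}=\alpha_n+(1-\alpha_n)(1-\gamma)s_n$. By (3) and induction, $s_{n+1}\le\alpha_n/\gamma\le\delta$. Hence $(s_nu)_{n\ge n_0}$ also satisfies (1), and
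$$\|y_{n+1}-s_{n+1}u\|\le(1-\alpha_n)\|y_n-s_nu\|\le\frac{\alpha_{n+1}}{\alpha_n}\|y_n-s_nu\|.$$
So $\|y_n-s_nu\|\le R\alpha_n/\alpha_{n_0}$ for $n\ge n_0$. Since $s_n\le2\alpha_n/\gamma$, this proves (i).

(ii) Let $\alpha=\gamma\delta$ and $s=\alpha/(\gamma+\alpha(1-\gamma))\le\delta$. Then $su$ is stationary for (1), so $\|Uy_n\|\le\|y_n-su\|\le2(1-\alpha)^n$.

(iii) For $n\ge n_0$ put $\beta=\alpha_n/(1-\alpha_n)\le\gamma\delta$, $x=x_n$ and $G=x-Ux$. We have $\|Ux\|\le\|x-(\beta/\gamma)u\|$. Therefore
$$\begin{aligned}\|Vx+\beta u\|^2&=(1-\gamma)\|x\|^2+\gamma\|Ux\|^2-\gamma(1-\gamma)\|G\|^2+2\beta\langle u,x-\gamma G\rangle+\beta^2\|u\|^2\\&\le\|x\|^2+\Big(\frac1\gamma+1\Big)\beta^2\|u\|^2-\gamma(1-\gamma)\|G\|^2-2\beta\gamma\langle u,G\rangle\\&\le\|x\|^2+\frac{\beta^2\|u\|^2}{\gamma(1-\gamma)}.\end{aligned}$$
Thus $\|x_{n+1}\|^2\le(1-\alpha_n)^2\|x_n\|^2+8\alpha_n^2/\gamma$. Let $M=\max\{16/\gamma,R^2/\alpha_{n_0}\}$. If $\|x_n\|^2\le M\alpha_n$, then $\|x_{n+1}\|^2\le M\alpha_n(1-\alpha_n)\le M\alpha_{n+1}$. Induction gives the bound, and Lemma 1.1 shows that it applies to (2). ∎

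We turn to the lower bound. For the rest of this section, $\mathcal H$ is infinite-dimensional, $\delta\le\gamma^2/54$, and $N\ge\gamma^{-2}$ is an integer. Place the origin so that $\|u\|=1$, and call $d(x)=-\langle x,u\rangle$ the *depth* of $x$.

The construction has two parts. The first is a flat cone. Whenever the method discovers a new pair of its faces, the resulting cut lowers the height from which it can examine the tip. After $O(\log N)$ discoveries this height is $O(1/N)$. The second part hides $p$ behind a long chain of coordinates, which is consistent with Definition 1.1 at such small heights.

Put
$$\theta=\gamma/3,\qquad a_i=\tfrac12\theta^2(1-\theta)^{i-1}\quad(i\ge1).$$
Then $\theta\le\frac16$, $\sum_i a_i=\theta/2$, $\delta\le a_1/3$ and $a_1>1/(32N)$. Let $m\ge1$ be the least integer with $a_{m+1}\le1/(32N)$, and put $\sigma=\theta a_{m+1}$ and $b=2\sigma$. Since $a_{m+1}>(1-\theta)/(32N)$,
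$$16N\sigma\le\frac\theta2,\qquad b\ge\frac{\gamma}{60N}. \tag{4}$$

Given an orthonormal system $v_1,\dots,v_m,e_1,\dots,e_{2N}$ orthogonal to $u$, define
$$q=\sum_{i=1}^ma_iv_i,\qquad p=q+b\sum_{l=1}^{2N}e_l,$$
$$K_j=\{t:\theta|\langle t,v_i\rangle-a_i|\le d(t)\text{ for }1\le i\le j\},\qquad K_0=\mathcal H.$$
By (4), $\|p\|\le1$, so $\|u-p\|\le2$. Let $B_j$ be the convex hull of $\pm v_1,\dots,\pm v_j$.

Write $t=t'+\sum_l\eta_le_l$, with $t'$ orthogonal to all $e_l$. Let $\lambda_+=\max\{\lambda,0\}$ and $[\lambda]=\min\{\lambda_+,b\}$. Define
$$Fx=x-2(\langle x,u\rangle-\delta)_+u,$$
$$\Theta t=t'+(\sigma-d(t))_+(e_1-u)+\sum_{l<2N}[\eta_l]e_{l+1},\qquad W=\Theta P_{K_m}F.$$
The fold $F$ is nonexpansive. So is $\Theta$: it sends the $u$-coordinate $z$ to the pair $(\min\{z,-\sigma\},(z+\sigma)_+)$ along $(u,e_1)$, and it clips and shifts the $\eta_l$. Hence $W$ is nonexpansive, and $W(-u)=-u$.

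**Lemma 2.1.** *Let $1\le j\le m$, $x\in\mathcal H$ and $t=P_{K_j}Fx$. Then*
$$x-t=g(u+\theta\nu),\qquad\nu\in B_j,\qquad0\le\langle Fx-t,u\rangle\le g\le2\delta+2d(t), \tag{5}$$
*and $g>0$ if $Fx\notin K_j$. Moreover,*
$$-2d(v)\le\langle u+\theta\nu,v-q\rangle\le0\qquad\text{for all }v\in K_j,\ \nu\in B_j. \tag{6}$$

*Proof.* The constraints of the polyhedron $K_j$ have normals $u\pm\theta v_i$. Thus $Fx-t=g_0(u+\theta\nu_0)$ with $g_0\ge0$ and $\nu_0\in B_j$, and $g_0>0$ if $Fx\notin K_j$. Adding $x-Fx$, a nonnegative multiple of $u$, gives the representation with $g\ge g_0$.

Next, $0\le g_0=\langle Fx,u\rangle+d(t)\le2\delta-\langle x,u\rangle+d(t)$. Hence $g=\langle x,u\rangle+d(t)\le2\delta+2d(t)$. Finally, (6) follows from $\theta|\langle\nu,v-q\rangle|\le d(v)$. ∎

**Lemma 2.2.** *Let $x\perp e_{2N}$ and $t=P_{K_m}Fx$, and let $g$ be as in (5). Suppose that*
$$d(t)\ge\sigma\quad\text{or}\quad g\le\sigma/\theta. \tag{7}$$
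*Then $\|Wx-p\|\le\|x-p_s\|$ for all $s\in[0,\delta]$.*

*Proof.* Write $d=d(t)$, $r=(\sigma-d)_+$, $q_s=q+s(u-q)$ and $\eta_l=\langle x,e_l\rangle=\langle t,e_l\rangle$. Put $\xi=Fx-t=Fx'-t'$.

Since $q\in K_m$, we have $\langle\xi,t'-q\rangle\ge0$. Also,
$$\langle q-u,t'-q\rangle\ge d-\frac d\theta\sum_ia_i\ge\frac d2.$$
By (5), the $u$-coordinate of $\xi-s(u-q)$ is at most $g-s$. As $Fq_s=q_s$, these facts give
$$\|x'-q_s\|^2\ge\|(t'-q)+\xi-s(u-q)\|^2\ge\|t'-q\|^2+sd+(s-g)_+^2. \tag{8}$$

For every real $\eta$,
$$(\eta-(1-s)b)^2\ge([\eta]-(1-s)b)^2\ge(b-[\eta])^2-2sb^2.$$
Put $\Sigma=\sum_{l<2N}(b-[\eta_l])^2$. Since $\eta_{2N}=0$, we obtain
$$\sum_{l=1}^{2N}(\eta_l-(1-s)b)^2\ge\Sigma+b^2-4Nb^2s. \tag{9}$$

On the other hand, $b=2\sigma$, and $d+r=\sigma$ whenever $r>0$. Therefore
$$\|Wx-p\|^2=\|t'-q\|^2+2rd+r^2+(b-r)^2+\Sigma=\|t'-q\|^2+b^2-2\sigma r+\Sigma.$$
The left sides of (8) and (9) add up to $\|x-p_s\|^2$. By (4), $4Nb^2\le\theta\sigma/2$. Hence
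$$\|x-p_s\|^2-\|Wx-p\|^2\ge sd+(s-g)_+^2+2\sigma r-\tfrac12\theta\sigma s.$$

If $d\ge\sigma/2$, the right side is nonnegative. Otherwise $2\sigma r\ge\sigma^2$, and $g\le\sigma/\theta$ by (7). In that case
$$\tfrac12\theta\sigma s\le\tfrac12\sigma^2+\tfrac12\sigma(s-g)_+\le\sigma^2+(s-g)_+^2,$$
and the right side is again nonnegative. ∎

**Lemma 2.3.** *Consider a method that satisfies $x_n\in C_n$ on every nonexpansive mapping with a fixed point. The orthonormal system can be chosen so that, when the method is run on $W$:*

*(a) $x_0,\dots,x_{N-1}$ and $\hat x_N$ are orthogonal to $e_{N+1},\dots,e_{2N}$;*

*(b) each of $x_0,\dots,x_{N-1}$ satisfies (7).*

*Proof.* We *freeze* the vectors one at a time, in the order $v_1,\dots,v_m,e_1,\dots,e_{2N}$. Round $n$ begins when $x_n$ is received. We choose the unfrozen vectors afresh, orthogonal to $u$, to the frozen vectors and to $x_0,\dots,x_n$. Then we answer $Wx_n$. Each answer will depend only on the query and on the vectors frozen by the end of its round. Later choices therefore do not alter it, and at every stage the history is a run on the current $W$.

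*Step 1: the invariant.* We prove the following statement for $i=0$, and for each $i\le m$ such that $v_i$ gets frozen.

> $(\mathrm P_i)$ Let $x_n$ be received after $v_i$ was frozen (any $x_n$, if $i=0$). Let $\max\{i,1\}\le j\le m$ and $t=P_{K_j}Fx_n$. If $d(t)\le\theta a_{i+1}$, then $g\le a_{i+1}$ in (5).

Statement $(\mathrm P_0)$ follows from (5), since $2\delta+2\theta a_1\le a_1$.

*Step 2: answering while $v_m$ is unfrozen.* Suppose that $v_i$ is the first unfrozen vector and that $(\mathrm P_{i-1})$ holds. For $j\in\{i-1,i\}$, the point $t=P_{K_j}Fx_n$ is orthogonal to $v_{j+1},\dots,v_m$ and to all $e_l$. Consequently,
$$d(t)\ge\theta a_{j+1}\quad\Longrightarrow\quad t\in K_m,\quad d(t)\ge\sigma,\quad Wx_n=P_{K_m}Fx_n=t. \tag{10}$$

Let $t^0=P_{K_{i-1}}Fx_n$. If $d(t^0)\ge\theta a_i$, the answer is $t^0$ by (10), and we freeze nothing.

Otherwise $t^0\notin K_i$. We freeze $v_i$ and put $t=P_{K_i}Fx_n$. Then $Fx_n\notin K_i$, so $g>0$. The $i$-th constraint is active at $t$, for otherwise $t=t^0$. Also $0\le\langle t,v_i\rangle\le a_i$. If not, moving this coordinate to the nearest point of $[0,a_i]$ would give a point of $K_i$ closer to $Fx_n$. Thus
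$$d(t)=\theta(a_i-\langle t,v_i\rangle)\le\theta a_i.$$
By $(\mathrm P_{i-1})$, $g\le a_i$. By (5), $\langle t,v_i\rangle\le\theta g\le\theta a_i$. Hence $d(t)\ge\theta(1-\theta)a_i=\theta a_{i+1}$, and the answer is $t$ by (10).

*Step 3: proof of $(\mathrm P_i)$.* Let $k$ be the round in which $v_i$ was frozen. By Step 2,
$$Wx_k=t_k\in K_i,\qquad x_k-t_k=g_k\chi,\qquad\chi=u+\theta\nu_k,\qquad\nu_k\in B_i,\qquad0<g_k\le a_i.$$
Here $Vx_k=t_k+(1-\gamma)g_k\chi$. A later query $x_n$ lies in the cut at $x_k$, so
$$\langle\chi,x_n-t_k\rangle\le(1-\gamma)g_k\|\chi\|^2\le(1-3\theta)(1+\theta^2)a_i.$$
Write $x_n=t+g(u+\theta\nu)$, with $t$ as in $(\mathrm P_i)$. By (6),
$$\langle\chi,x_n-t_k\rangle=g\langle\chi,u+\theta\nu\rangle+\langle\chi,t-q\rangle-\langle\chi,t_k-q\rangle\ge(1-\theta^2)g-2d(t).$$
If $d(t)\le\theta a_{i+1}=\theta(1-\theta)a_i$, the two inequalities yield
$$(1-\theta^2)g\le(1-\theta-\theta^2-3\theta^3)a_i\le(1-\theta^2)(1-\theta)a_i.$$
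So $g\le a_{i+1}$, as required.

*Step 4: the remaining rounds.* In each round that begins with $v_m$ frozen, we freeze the next vector $e_l$. The query is orthogonal to $e_l,\dots,e_{2N}$. By the formula for $\Theta$, the answer does not involve $e_{l+1},\dots,e_{2N}$.

After $N$ rounds, at most $N$ of the $e_l$ are frozen. Choose the unfrozen vectors once more, orthogonal also to $\hat x_N$. This gives (a). The queries of Step 2 satisfy (7) by (10), and those of Step 4 satisfy it by $(\mathrm P_m)$. This gives (b). ∎

**Theorem 2.2.** *Let $\mathcal H$ be infinite-dimensional, $0<\gamma\le\frac12$, $0<\delta\le\gamma^2/54$ and $N\ge\gamma^{-2}$. For every deterministic method that respects its cuts there is $U\in\mathcal S_\delta$ such that*
$$\|\hat x_N-P_{\operatorname{Fix}(U)}u\|\ge\frac{\gamma}{60\sqrt N}.$$

*Proof.* Define the rule arbitrarily on any history where it is undefined, and replace each query by its projection onto $C_n$. This changes no run on $\mathcal S_\delta$, and it makes Lemma 2.3 applicable. Take the system and the run supplied by that lemma.

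Consider the assignment
$$x_n\mapsto Wx_n\quad(n<N),\qquad p_s\mapsto p\quad(0\le s\le\delta).$$
It is well defined and nonexpansive, by Lemma 2.2 and the nonexpansiveness of $W$. By Lemma 1.2 it extends to some $U\in\mathcal S_\delta$, and $P_{\operatorname{Fix}(U)}u=p$.

On $U$ the method receives the same $N$ answers, so it returns the same $\hat x_N$. This point is orthogonal to $e_{N+1},\dots,e_{2N}$. Therefore $\|\hat x_N-p\|\ge b\sqrt N$, and (4) completes the proof. ∎

**Remark 2.1.** Theorem 2.2 is a worst-case bound: $U$ depends on the method and on $N$. It makes no assertion about randomized methods. Nor does it cover (2) or Haugazeau's method, whose iterates may leave older cuts.

## 3 Deduced results

The two theorems determine the complexity of methods that respect their cuts.

**Theorem 3.1.** *Let $\mathcal H$ be infinite-dimensional, and fix $\gamma\in(0,\frac12]$ and $\delta\in(0,\gamma^2/54]$. As $\varepsilon\to0$, the least number of evaluations with which a deterministic method can guarantee error at most $\varepsilon$ on $\mathcal S_\delta$ is*

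*(i) $\Theta(\varepsilon^{-2})$ among methods that respect their cuts;*

*(ii) $O(\log(1/\varepsilon))$ among all methods.*

*Proof.* The lower bound in (i) is Theorem 2.2. For the upper bound, take $\hat x_n=x_n$, where
$$x_0=u,\qquad x_{n+1}=P_{C_{n+1}}\big(\alpha_nu+(1-\alpha_n)Vx_n\big),\qquad\alpha_n=\frac1{n+2}.$$
This is (2) with all cuts retained. Since $p\in C_{n+1}$, Theorem 2.1(iii) applies. Part (ii) is Theorem 2.1(ii). ∎

The lower bound applies in particular to the shrinking projection method. It remains valid if inertial terms, line searches or restarts are added, provided that every evaluation is counted and takes place in $C_n$.

We next return to the local comparison of [3]. Call a point *possible* at time $n$ if it is fixed by some nonexpansive mapping that agrees with $U$ at $x_0,\dots,x_{n-1}$. Call a method *locally unimprovable* if, for all $U\in\mathcal S_\delta$ and all $n$, no point is strictly closer than $x_n$ to every possible point.

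**Theorem 3.2.** *Let $\mathcal H$ be infinite-dimensional and $0<\delta\le1/216$. For every locally unimprovable deterministic method and every $N\ge4$, there is $U\in\mathcal S_\delta$ with*
$$\|\hat x_N-p\|\ge\frac1{120\sqrt N}.$$
*On the same mapping, (1) with $y_0=u$ and $\alpha_n=1/(n+2)$ satisfies $\|y_N-p\|\le C/N$, where $C$ depends only on $\gamma$ and $\delta$.*

*Proof.* By Lemmas 1.1(i) and 1.2, the possible points form exactly the set $C_n$ for $\gamma=\frac12$. If $x_n$ lies outside this set, its projection onto the set is strictly closer to all of them. If $x_n$ lies inside, it is itself possible and cannot be improved. So a method is locally unimprovable exactly when it respects its cuts for $\gamma=\frac12$. Now apply Theorem 2.2 with $\gamma=\frac12$, and Theorem 2.1(i). ∎

## 4 An explicit example

For the method (2), a single mapping of $\mathbb R^4=\mathbb R\times\mathbb C\times\mathbb R$ shows the same loss at every step. Let
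$$U(z,\zeta,\eta)=\Big(0,\ \tfrac i2\zeta,\ \sqrt{\eta^2+\tfrac14|\zeta|^2}\Big),\qquad u=(1,0,0).$$
This mapping is nonexpansive and vanishes on $[0,u]$. Thus $U\in\mathcal S_1$, with $p=0$. Its fixed points form the ray $\{(0,0,\eta):\eta\ge0\}$. The projection in (2) keeps $\zeta$ oscillating, and $U$ converts this oscillation into a drift along the ray.

**Theorem 4.1.** *Let $0<\gamma\le\frac12$, let the weights satisfy (W), and let $x_0=y_0=(z_0,\zeta_0,\eta_0)$ with $\zeta_0\ne0$ and $\eta_0\ge0$. There are $c,C>0$ such that the iterates of (1) and (2) satisfy, for all $n$,*
$$\|y_n-p\|\le C\alpha_n,\qquad c\sqrt{\alpha_n}\le\|x_n-p\|\le C\sqrt{\alpha_n}.$$

*Proof.* The upper bounds follow from Theorem 2.1. For the lower bound, write $x_n=(z_n,\zeta_n,\eta_n)$ and
$$D_n=\sqrt{\eta_n^2+\tfrac14|\zeta_n|^2}-\eta_n,\qquad G_n=x_n-Ux_n=\big(z_n,(1-\tfrac i2)\zeta_n,-D_n\big).$$
When $G_n\ne0$, the iteration (2) reads
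$$x_{n+1}=\alpha_nu+(1-\alpha_n)x_n-\Lambda_nG_n,\qquad\Lambda_n=(1-\alpha_n)\gamma+\alpha_n\frac{\langle u-Vx_n,G_n\rangle_+}{\|G_n\|^2}.$$
Consequently,
$$|\zeta_{n+1}|\ge\tfrac12\Lambda_n|\zeta_n|,\qquad\eta_{n+1}\ge(1-\alpha_n)(\eta_n+\gamma D_n). \tag{11}$$
By induction, $\zeta_n\ne0$ and $\eta_n\ge0$ for all $n$, and $\eta_n>0$ for $n\ge1$.

*Step 1: rescaling.* Since $0\le D_n\le|\zeta_n|/2$, the number $k_n=(\|G_n\|^2-z_n^2)^{1/2}$ lies between $|\zeta_n|$ and $\frac32|\zeta_n|$. Also $0\le\langle x_n,G_n\rangle\le z_n^2+|\zeta_n|^2\le\|G_n\|^2$. Hence $|\langle u-Vx_n,G_n\rangle-z_n|\le\|G_n\|^2$, and
$$\Lambda_n=\gamma+\mu_n+O(\alpha_n),\qquad\mu_n=\frac{\alpha_n(z_n)_+}{\|G_n\|^2}.$$

Put $Z_n=z_n/\alpha_n$, $Y_n=k_n/\alpha_n$ and $\tau_n=1-(z_n)_+^2/\|G_n\|^2\in(0,1]$. By (3) and (11), for large $n$,
$$Z_{n+1}=(1-\gamma+o(1))Z_n+(1+o(1))\tau_n,\qquad Y_{n+1}\ge\tfrac13\big(\tfrac\gamma2+\mu_n\big)Y_n. \tag{12}$$
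We have $\tau_n=1$ whenever $Z_n\le0$. So $Z_n$ is eventually positive, and it is bounded. Once $Z_n>0$,
$$\tau_n=\frac{Y_n^2}{Z_n^2+Y_n^2},\qquad\mu_n=\frac{1-\tau_n}{Z_n},\qquad\mu_nY_n=\sqrt{\tau_n(1-\tau_n)}. \tag{13}$$

*Step 2: $\inf_nY_n>0$.* Suppose not. Choose $n_j\to\infty$ with $Y_{n_j}=\min_{n\le n_j}Y_n\to0$. By (12), $Y_{n_j-l}\to0$ for each fixed $l\ge0$. Pass to a diagonal subsequence along which $Z_{n_j-l}\to Z^{(l)}$ and $\tau_{n_j-l}\to\tau^{(l)}$ for all $l\ge1$. Then (12) and (13) give
$$\tau^{(l)}\in\{0,1\},\qquad Z^{(l)}=(1-\gamma)Z^{(l+1)}+\tau^{(l+1)},\qquad Z^{(l)}>0\ \Rightarrow\ \tau^{(l)}=0.$$

If $\tau^{(l)}=1$, then $Z^{(l')}>0$ and $\tau^{(l')}=0$ for $1\le l'<l$. So at most one $\tau^{(l)}$ equals $1$. For large $l$ we therefore have $Z^{(l+1)}=Z^{(l)}/(1-\gamma)$, and boundedness forces $Z^{(l)}=\tau^{(l)}=0$.

Fix such an $l$. By (13), $\mu_{n_j-l}\to\infty$. By (12), for large $j$,
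$$Y_{n_j}\ge\tfrac13(\gamma/6)^{l-1}\mu_{n_j-l}Y_{n_j-l}>Y_{n_j-l}.$$
This contradicts the choice of $n_j$.

*Step 3: the drift.* We have
$$(\eta_n+\gamma D_n)^2\ge\eta_n^2+\gamma^2(2\eta_nD_n+D_n^2)=\eta_n^2+\tfrac14\gamma^2|\zeta_n|^2.$$
By (11) and Step 2, there are $c_1>0$ and $n_1\ge1$ such that, for $n\ge n_1$, we have $\alpha_n\le\frac12$ and
$$\eta_{n+1}^2\ge(1-2\alpha_n)\eta_n^2+2c_1\alpha_n^2.$$
Let $c_2=\min\{c_1,\eta_{n_1}^2/\alpha_{n_1}\}>0$. If $\eta_n^2\ge c_2\alpha_n$, then $\eta_{n+1}^2\ge c_2\alpha_n\ge c_2\alpha_{n+1}$. Hence $\|x_n\|\ge\sqrt{c_2\alpha_n}$ for all $n\ge n_1$. Since $x_n\ne0$ for every $n$, decreasing the constant covers the remaining indices. ∎

**Remark 4.1.** For $\gamma<\frac12$ the example lies within the hypotheses of [3, Theorem 3.3]. The locally faster method can therefore converge more slowly in norm: with $\alpha_n=1/(n+2)$, its error has order $n^{-1/2}$, against $O(n^{-1})$ for (1). By Theorem 2.1(iii), no method that is locally faster than (1) has a worse order on $\mathcal S_\delta$.

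## References

[1] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.

[2] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.* 26 (2001) 248–264.

[3] Q.-L. Dong, S. He, A viscosity projection method for class $\mathfrak T$ mappings, *An. Şt. Univ. Ovidius Constanţa* 21(2) (2013) 95–109.

[4] Q.-L. Dong, S. He, F. Su, Strong convergence theorems by shrinking projection methods for class $\mathfrak T$ mappings, *Fixed Point Theory Appl.* 2011, Article ID 681214.

[5] K. Goebel, W.A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[6] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967) 957–961.

[7] U. Jang, E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947.

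[8] F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* 15 (2021) 405–418.

[9] P.-E. Maingé, The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, *Comput. Math. Appl.* 59 (2010) 74–79.

[10] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* 241 (2000) 46–55.

[11] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] C.H.J. Pang, First order constrained optimization algorithms with feasibility updates, arXiv:1506.08247.

[13] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proc. 39th International Conference on Machine Learning*, PMLR 162, 2022.

[14] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.* 341 (2008) 276–286.
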